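# An Optimal Algorithm for Complete Linkage Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete linkage clustering of $n$ points in the Euclidean plane is shown to be computable exactly in $O(n\log n)$ time and linear space, by a deterministic algorithm for the real RAM. This improves the $O(n\log^2 n)$ bound of Krznaric and Levcopoulos and matches the lower bound for algebraic computation trees.

## 1. Introduction

Let $S$ be a set of $n$ objects, with a distance $|pq|$ defined for each pair. The complete linkage (c-link) distance of two disjoint subsets $C$ and $C'$ is $\delta(C,C')=\max\{|pq| : p\in C,\ q\in C'\}$. The c-link method starts from the partition of $S$ into singletons and repeatedly replaces two clusters at minimum c-link distance by their union. The resulting binary tree, the c-link hierarchy, is a standard tool of cluster analysis [12].

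For arbitrary distances, the hierarchy can be found in $O(n^2\log n)$ time by the algorithm of Day and Edelsbrunner [8], and in quadratic time by those of Murtagh [17] and Eppstein [10]. For points in the Euclidean plane, Krznaric and Levcopoulos [13] achieved $O(n\log^2 n)$ time and linear space. They also showed how to approximate the hierarchy within a factor $1+\varepsilon$ in $O(n\log n+n\log^2(1/\varepsilon))$ time. In [14] they obtained $O(n\log n)$ time in every fixed dimension for the $L_1$- and $L_\infty$-metrics, and for approximations under the other fixed $L_t$-metrics. For the exact Euclidean problem in the plane we know of no improvement on [13], although an $O(n\log n)$ bound for single linkage goes back to Shamos and Hoey [18].

We close this gap. For $n$ distinct points in the Euclidean plane, we compute the exact c-link hierarchy deterministically in $O(n\log n)$ time and $O(n)$ space. The model is the real RAM with arithmetic operations, square roots, and comparisons. The floor function is not used, and general position is not assumed. The mergings are produced in the order of the c-link method. Ties may be broken by any fixed linear order on pairs of clusters that can be evaluated in constant time, for instance by the smallest point indices in the two clusters.

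From [13] we take the division of the work into phases, a packing lemma, and the idea of searching a cluster through the farthest point Voronoi diagrams of logarithmically many subsets. The analysis there allows each point $O(\log^2 n)$ time for building diagrams and as much again for searching them. Faster insertion-only structures, such as that of Iacono and Nekrich [11] for nearest neighbors, do not by themselves remove the extra factor, since a point may have to change structure $\Theta(\log n)$ times as clusters merge. We use two new ingredients. The first is a counting argument showing that $O(n)$ farthest point queries suffice for the whole hierarchy. The second is a representation of clusters that answers each such query in $O(\log n)$ time and can be maintained through all mergings in $O(n\log n)$ time.

Section 2 contains the packing lemma and the known results that we need. In Section 3 we reduce the problem to computing c-link distances between well-separated clusters. In Section 4 these distances are reduced to a linear number of queries. In Section 5 we show how to answer the queries and prove the main result, Theorem 5.2. The lower bound is recalled in Section 6.

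## 2. Preliminaries

We assume $n\ge 3$ and take logarithms to base 2. The *height* of a merging is the c-link distance of the two clusters merged. Heights never decrease, because a union is at least as far from a third cluster as each of its parts. It follows by induction that the diameter of a cluster equals the height of the merging that created it.

**Definition 2.1.** For $r>0$, $\mathcal P(r)$ is the partition of $S$ obtained after all mergings of height less than $r$.

Thus the clusters of $\mathcal P(r)$ have diameter less than $r$, and any two of them have c-link distance at least $r$. Moreover, every cluster of the hierarchy with diameter at least $r$ is a union of clusters of $\mathcal P(r)$.

The next lemma is essentially Lemma 2.5 of [13]. We include a proof, which follows the classification into types used for Lemma 5.3 of that paper.

**Lemma 2.2.** *For each $c\ge1$ there is a constant $K(c)$ such that, for all $r>0$, a disk of radius $cr$ meets at most $K(c)$ clusters of $\mathcal P(r)$.*

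*Proof.* By covering the disk with smaller ones, we may assume $c=1$. Let $N(r)$ be the largest number of clusters of $\mathcal P(r)$ met by a disk of radius $r$. If $r$ is at most the smallest distance in $S$, then $N(r)\le 9$. It therefore suffices to show that $N(2r)\le N(r)/2+\tau$ for an absolute constant $\tau$.

Take a disk of radius $2r$, and let $U$ be the union of the clusters of $\mathcal P(2r)$ that meet it. For $s\le 2r$, let $u(s)$ be the number of clusters of $\mathcal P(s)$ contained in $U$. The set $U$ lies in a square of side $8r$, which can be covered by 36 disks of radius $r$. Hence $u(r)\le36N(r)$.

Partition the square into a constant number of cells of diameter less than $r/8$. The *type* of a cluster in $U$ is the set of cells that it meets. Let $\tau$ be the number of possible types. Suppose that $r\le s\le 15r/8$ and that two clusters $C,C'$ of $\mathcal P(s)$ in $U$ have the same type. Each point of $C'$ is within $r/8$ of a point of $C$, so $\delta(C,C')<s+r/8$. Therefore $C$ and $C'$ are not both clusters of $\mathcal P(s+r/8)$. So at most $\tau$ clusters in $U$ stay unchanged, which gives $u(s+r/8)\le (u(s)+\tau)/2$. Applying this eight times, we get $u(2r)\le 36N(r)/256+\tau$. $\square$

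We rely on the following three results.

**Fact 2.3** (Callahan and Kosaraju [6]). *In $O(n\log n)$ time and linear space one can construct a graph on $S$ with $O(n)$ straight edges in which any two points $p,q$ are joined by a path of length at most $2|pq|$.*

We call this graph the *spanner*.

**Fact 2.4** ([1], [9]). *Given $m$ points sorted lexicographically, one can build in $O(m)$ time a structure that finds a farthest of these points from any given point $q$ in $O(\log(m+1))$ time. The search accesses $q$ only by testing the signs of affine functions of $q$.*

Indeed, the convex hull of sorted points is found in linear time. Its farthest point Voronoi diagram is computed in linear time by the algorithm of Aggarwal et al. [1], with cocircularities resolved by symbolic perturbation. The diagram is then preprocessed for point location in linear time by the method of Edelsbrunner et al. [9]. Borrowing a term from [13], we call the result a *Voronoi structure*.

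**Fact 2.5** (Brown and Tarjan [5]). *Two sorted lists of lengths $m\le m'$, stored in balanced search trees, can be merged in $O(m\log(2m'/m))$ time by inserting the elements of the shorter list into the longer.*

## 3. An Outline of the Algorithm

### 3.1. Phases, Pieces, and Probes

The algorithm works in phases. A phase with *parameter* $l$ starts from $\mathcal P(l)$ and performs all mergings with height in $[l,2l)$. The parameter at least doubles from each phase to the next.

Distances will not be computed on the current clusters, but on clusters that were formed somewhat earlier. The *pieces* of the phase are the clusters of $\mathcal P(l/100)$. One point of each piece is its *representative*, and $\rho(X,Y)$ denotes the distance between the representatives of $X$ and $Y$. Two distinct pieces are *near* if $\rho(X,Y)<2l$. A near pair with $\rho(X,Y)\ge l/2$ is a *probe* of the phase. To *evaluate* the probe is to compute $\delta(X,Y)$.

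**Lemma 3.1.** *Let $C$ and $C'$ be two clusters present at the same moment of the phase. Then $\delta(C,C')<2l$ if and only if all pairs of pieces $X\subseteq C$, $Y\subseteq C'$ are near and all probes among them have c-link distance less than $2l$. In that case, $\delta(C,C')$ is the largest c-link distance of these probes.*

*Proof.* The value $\delta(C,C')$ is at least $l$ and is the maximum of $\delta(X,Y)$ over the pairs in question. A pair that is not near has $\delta(X,Y)\ge2l$. A near pair that is not a probe has $\delta(X,Y)<l/2+l/50<l$, so it does not attain the maximum. $\square$

### 3.2. Carrying Out a Phase

We sort the spanner edges by length and *take* them in this order as the parameter grows. Some of the taken edges are kept in a list $E$, which is initially empty. Two union-find structures, with $O(\log n)$ time per operation, give the piece and the current cluster of each point.

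The first parameter is half the length of the shortest spanner edge. By Fact 2.3, no distance in $S$ is smaller than this. Until only one cluster remains, we repeat the following steps.

1. Update the pieces by *replaying*, in order, the recorded mergings of height less than $l/100$ that have not yet been replayed.
2. Take the remaining spanner edges shorter than $4l$ and add them to $E$. Remove from $E$ the edges within a single piece, and all but one of the edges between any two pieces. A piece is *active* if an edge of $E$ is now incident to it.
3. From each active piece $X$, search the graph that $E$ defines on the pieces, without entering any piece $Y$ with $\rho(X,Y)>5l$. Record the pieces found that are near $X$.
4. Evaluate all probes.
5. Put all pairs of current clusters with c-link distance less than $2l$ into a priority queue. While the queue is nonempty, merge its smallest pair, record the merging, and update the queue.
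6. If some piece was active, let the next parameter be $2l$. Otherwise let it be $\lambda/2$, where $\lambda$ is the length of the shortest edge not yet taken.

If $Y$ is near $X$, their representatives are joined by a spanner path shorter than $4l$. All edges of this path have been taken, and every piece $Z$ on it has $\rho(X,Z)<5l$. Hence both pieces are active, and Step 3 finds all near pairs. By Lemma 3.1, Step 5 then has the distances that it needs.

Suppose that no piece is active. Then every spanner edge between different pieces has length at least $\lambda\ge4l$, so points in different pieces are at distance at least $\lambda/2$. The current partition is thus $\mathcal P(\lambda/2)$, and $\lambda/2\ge2l$. This justifies Step 6.

### 3.3. Bounding the Run Time

By Lemma 2.2, a piece has $O(1)$ neighbors in $E$, and each search in Step 3 visits $O(1)$ pieces.

A cluster present during Step 5 has diameter less than $2l$, so it consists of $O(1)$ pieces that are near each other. If it has more than one piece, or belongs to a pair in the queue, then all its pieces are active. We can therefore set up Step 5 by grouping the active pieces according to their clusters. Each cluster belongs to $O(1)$ pairs in the queue, and Lemma 3.1 gives these pairs and their distances in constant time. Each merging thus costs $O(\log n)$ time.

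Next we count the active pieces over all phases. Let $X$ be active in the phase with parameter $l$, and let $Y$ be a neighbor of $X$ in $E$. Since $\delta(X,Y)<5l$, the two are not both clusters of $\mathcal P(5l)$. So one of them is merged with some cluster at a height $h\in[l/100,5l)$, and we charge $X$ to that merging. A merging of height $h$ is charged only from the $O(1)$ phases with $h/5<l\le100h$. In each of these it is charged only by the two clusters that it merges and by their neighbors. Hence the total number of active pieces is $O(n)$.

A phase without active pieces causes a new edge to be taken in the next phase, so there are $O(n)$ phases. After Step 2, the length of $E$ is at most proportional to the number of active pieces. Thus the lists handled in Step 2 have total length $O(n)$, and they can be cleaned by sorting. We have proved the following:

**Lemma 3.2.** *Apart from the evaluation of probes and the maintenance of the data needed for it, the algorithm uses $O(n\log n)$ time and $O(n)$ space. In each phase, a piece belongs to $O(1)$ probes.*

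## 4. Reducing Complete Linkage Distances to Farthest Point Queries

We use eight coordinate systems, called *frames*, obtained by rotating the axes through multiples of $45^\circ$. Words such as "up" and "abscissa" refer to the frame under consideration.

Let $W$ be the closed cone of vectors that make an angle of at most $45^\circ$ with the upward direction. A point $p'$ *dominates* a point $p\ne p'$ if $p'-p\in W$. This relation is a strict partial order. The *top set* $T^+(C)$ of a cluster $C$ consists of the points of $C$ that no point of $C$ dominates. The *bottom set* $T^-(C)$ is the top set of $C$ in the opposite frame. For two distinct points of a top set, the differences of their coordinates satisfy

$$|\Delta y|<|\Delta x|. \tag{1}$$

Two vectors of $W$ have a nonnegative inner product. Expanding $|(p'-p)+(p-q)|^2$ therefore gives:

**Observation 4.1.** *If $p'$ dominates $p$ and $p-q\in W$, then $|p'q|>|pq|$.*

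Consider a probe $(X,Y)$ of a phase with parameter $l$. We assign it to a frame in which the vector from the representative of $Y$ to that of $X$ is within $22.5^\circ$ of the upward direction. This vector has length in $[l/2,2l)$. For $p\in X$ and $q\in Y$, the vector $p-q$ differs from it by less than $l/50$. Since $\arcsin(1/25)<2.5^\circ$, it follows that

$$p-q \text{ is within } 25^\circ \text{ of the upward direction, and } l/4<|pq|<3l. \tag{2}$$

By Observation 4.1, applied in this frame and in the opposite one, every pair realizing $\delta(X,Y)$ belongs to $T^+(X)\times T^-(Y)$.

A *query* specifies a frame, a piece $X$, and a point $q\in S$ such that every point of $X$ dominates $q$. It asks for the largest distance from $q$ to a point of $X$. We evaluate the probe as follows. If $|T^-(Y)|\le|T^+(X)|$, we query $X$ with each point of $T^-(Y)$. Otherwise we query $Y$, in the opposite frame, with each point of $T^+(X)$. In both cases the largest answer is $\delta(X,Y)$.

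**Lemma 4.2.** *The top sets of all pieces can be kept sorted by abscissa in $O(n\log n)$ total time and $O(n)$ space.*

*Proof.* We keep each top set in a balanced search tree whose elements are also doubly linked. Suppose that we replay the merging of $X_1$ and $X_2$, with cardinalities $n_1\ge n_2$. We have $T^+(X_1\cup X_2)\subseteq T^+(X_1)\cup T^+(X_2)$, so we first merge the two lists.

By Fact 2.5, and since $m\log(4n_1/m)$ increases with $m$ for $m\le n_1$, this takes $O(n_2\log(4n_1/n_2))$ time. We charge $O(\log((n_1+n_2)/n_2))$ to each point of $X_2$. The charges to one point telescope to $O(\log n)$.

Then, as long as one of two consecutive points dominates the other, we delete the dominated one. At the start only the $O(n_2)$ pairs containing an inserted point need to be tested, and each deletion creates at most one new pair. At the end (1) holds for consecutive points, and hence for all pairs. No undominated point is ever deleted, so the list is now the top set. In each frame a point is deleted at most once, at a cost of $O(\log n)$. $\square$

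A single probe may need many queries. The next lemma shows that the total is nevertheless linear. The reason is that if a point has many partners below it, at very different distances, then two of these partners soon lie in a common cluster, and the nearer one leaves the bottom set for good.

**Lemma 4.3.** *The total number of queries, that is, the sum of $\min\{|T^+(X)|,|T^-(Y)|\}$ over all probes $(X,Y)$ of all phases, is $O(n)$.*

*Proof.* It suffices to consider the probes assigned to one frame. We define a bipartite multigraph $H$ with two vertices $p^+$ and $p^-$ for each $p\in S$. For each probe $(X,Y)$ we add a matching of size $\min\{|T^+(X)|,|T^-(Y)|\}$ between $\{p^+:p\in T^+(X)\}$ and $\{q^-:q\in T^-(Y)\}$. Its edges are *labeled* with the parameter of the phase. We have to show that $H$ has $O(n)$ edges.

Distinct labels differ by at least a factor of 2. By Lemma 3.2, there is a constant $a$ such that at most $a$ edges at any vertex have the same label. Put $K=K(3)$ and $D=a(6K+1)$. We claim that every nonempty subgraph of $H$ has a vertex of degree less than $D+7a$. The lemma follows by repeatedly removing such a vertex.

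Suppose that all degrees in a subgraph $H'$ are at least $D+7a$. Order the edges of $H'$ at each vertex $v$ by label, and let $t(v)$ be the label of the $D$th edge. Choose a vertex for which this value is smallest, and call the value $t$. By symmetry we may assume that the vertex is $p^+$.

The first $D$ edges at $p^+$ carry at least $6K+1$ distinct labels. We can therefore select edges $(p^+,q_0^-),\dots,(p^+,q_K^-)$ of $H'$ with labels $l_0,\dots,l_K\le t$ such that $l_{i+1}\ge64\,l_i$. By (2), the points $q_0,\dots,q_K$ lie within distance $3t$ of $p$. By Lemma 2.2, two of them, say $q_i$ and $q_j$ with $i<j$, belong to the same cluster of $\mathcal P(t)$.

Now write
$$q_i-q_j=(p-q_j)-(p-q_i).$$
By (2), the vector $p-q_j$ is within $25^\circ$ of the upward direction, and $|pq_i|<3l_j/64<(3/16)|pq_j|$. Since $\arcsin(3/16)<20^\circ$, the vector $q_i-q_j$ is a nonzero element of $W$. Hence $q_i$ is not in the bottom set of any cluster that contains $q_j$.

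In every phase with parameter at least $100t$, the points $q_i$ and $q_j$ lie in the same piece. So no edge at $q_i^-$ has a label of $100t$ or more. At most $7a$ edges at $q_i^-$ have labels in $[t,100t)$. Finally, by the choice of $t$, fewer than $D$ edges of $H'$ at $q_i^-$ have labels less than $t$. Thus $q_i^-$ has degree less than $D+7a$ in $H'$, a contradiction. $\square$

## 5. Answering the Queries

Most of a large piece will be represented by $O(\log n)$ Voronoi structures, and we can afford to search only a constant number of them in a query. We first show how the others can be discarded in constant time each. Throughout the section we fix a frame, and we assume that $S$ has been sorted by each of its coordinates.

### 5.1. Discarding One of Three Sets

The next lemma uses a ray contained in a Voronoi region as a separator. Related devices appear in the compact Voronoi diagrams of McAllister et al. [15] and in the farthest point structure of Aronov et al. [2]. The ray is found by Megiddo's parametric search [16].

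**Lemma 5.1.** *Let $G_1,G_2,G_3$ be nonempty subsets of $S$ that lie in disjoint vertical strips, in this order from left to right. Suppose that their Voronoi structures and a lowest point of $G_2$ are given, and put $F_i(z)=\max_{p\in G_i}|pz|^2$. In $O(\log^3 n)$ time one can compute a certificate of constant size with the following property. Given any $q\in S$ that is lower than all points of $G_2$, the certificate yields in constant time an index $i$ such that $F_i(q)\le\max_{j\ne i}F_j(q)$.*

*Proof.* Along a horizontal line, $F_i(z)-|z|^2$ is a continuous piecewise linear function of the abscissa of $z$. Its slopes have the form $-2x(p)$, where $x(p)$ is the abscissa of a point $p\in G_i$. Consequently,

$(*)$ for $i<j$, the difference $F_i-F_j$ increases strictly from $-\infty$ to $+\infty$ along every horizontal line.

In particular, each horizontal line $L$ contains exactly one point $z_L$ at which $F_1=F_3$. Call $L$ *open* if $F_2(z_L)>F_1(z_L)$. If $L$ is not open, then $(*)$ gives $F_2\le F_1$ at $z_L$ and to its right, and $F_2\le F_3$ to its left. So $G_2$ can be discarded everywhere on $L$.

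Suppose that $L$ is open and lies below $G_2$. Let $p\in G_2$ be farthest from $z_L$, and let $R_L$ be the ray that starts at $z_L$ and points directly away from $p$. For $z\in R_L$ and $p'\in G_1\cup G_3$,
$$|zp|=|zz_L|+|z_Lp|>|zz_L|+|z_Lp'|\ge|zp'|.$$
Thus $F_2>\max\{F_1,F_3\}$ on all of $R_L$. The ray descends, so every horizontal line below $L$ meets it and is therefore open as well.

To test whether a given line $L$ is open, we compute $z_L$ as follows. We run the search of Fact 2.4 in $G_1$ on the unknown point $z_L$. Each test asks for the sign of an affine function, which on $L$ is either constant or has a single zero $z_0$. In the latter case, two ordinary searches give the sign of $F_1(z_0)-F_3(z_0)$. By $(*)$, this tells whether $z_L$ is left of, equal to, or right of $z_0$, which resolves the test. In $O(\log^2n)$ time we thus obtain a point of $G_1$ farthest from $z_L$, and in the same way a point of $G_3$ farthest from $z_L$. Their bisector is not horizontal and crosses $L$ at $z_L$. One search in $G_2$ now decides whether $L$ is open, and provides $R_L$ if it is.

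Consider the horizontal lines that pass through points of $S$ and lie below $G_2$. By binary search we find the highest open line $L$ among them, if there is one, in $O(\log^3n)$ time. The certificate consists of $L$ and $R_L$.

If there is no such line, or if $q$ is above $L$, then the horizontal line through $q$ is not open, and we return $i=2$. Otherwise, let $z$ be the point of $R_L$ at the same height as $q$. If $q$ is left of $z$, then $F_1(q)<F_2(q)$ by $(*)$, and we return $i=1$. If not, then $F_3(q)<F_2(q)$, and we return $i=3$. $\square$

### 5.2. Cores, Buffers, and Groups

Certificates are too expensive to recompute after every merging, so we collect small changes in a buffer. Put $b=\lceil\log n\rceil^6$. Each piece is partitioned into a *core* and a *buffer*. The core is either empty or a cluster of the hierarchy with at least $b$ points. The buffer has fewer than $b$ points. Initially all cores are empty.

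A buffer is stored by the logarithmic method of Bentley and Saxe [4], as Voronoi structures on subsets whose sizes are distinct powers of two. A search in it takes $O(\log^2b)$ time, and an insertion takes $O(\log^2b)$ amortized time.

To organize the cores, we build one balanced binary tree whose leaves are the distinct abscissae of $S$, in sorted order. The *slab* $\sigma(v)$ of a node $v$ is the closed vertical strip between the smallest and largest abscissae below $v$. A node is *canonical* for a core $M$ if its slab lies in the smallest vertical strip containing $M$, and no proper ancestor has this property. There are $O(\log n)$ canonical nodes. Their slabs are disjoint and cover $M$. They can be listed from left to right in $O(\log n)$ time from the extreme abscissae of $M$, which we store for every piece.

For each canonical node $v$ we keep a *group* $G(v)$ satisfying

$$T^+(M)\cap\sigma(v)\subseteq G(v)\subseteq M\cap\sigma(v). \tag{3}$$

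Each nonempty group is stored with its Voronoi structure and a lowest point. The core also has a table containing the certificate of every triple of its nonempty groups.

To answer a query with the point $q$, we go through the nonempty groups from left to right, adding each to a set of candidates. Whenever there are three candidates, we use their certificate to discard one. This does not change the largest distance from $q$ to a point of a candidate. At the end we search the at most two remaining groups and the buffer, and return the largest distance found. By Observation 4.1, a point of the core farthest from $q$ belongs to $T^+(M)$, and so by (3) to some group. Hence the answer is correct. The time is $O(\log n+\log^2b)=O(\log n)$.

It remains to describe how we replay the merging of two pieces $X_1$ and $X_2$, where $|X_1|\ge|X_2|$. Let $M'$ be the core of $X_1$, and call the points of $(X_1\cup X_2)\setminus M'$ *new*.

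If there are fewer than $b$ new points, then the core of $X_2$ is empty. We insert the points of $X_2$ into the buffer of $X_1$ and keep $M'$ as the core.

Otherwise we perform a *refresh*. The core becomes $M=X_1\cup X_2$, and the buffer becomes empty. Each canonical node $v$ of $M$ is treated as follows.

1. If $v$ is canonical for $M'$ and $T^+(M)\cap\sigma(v)$ contains no new point, we keep the group that $M'$ has for $v$. Since $T^+(M)\cap M'\subseteq T^+(M')$, condition (3) is preserved.
2. Otherwise we *build* the group $G(v)=T^+(M)\cap\sigma(v)$. It is read off in sorted order from the tree of Lemma 4.2, so by Fact 2.4 this takes $O(|G(v)|+\log n)$ time.

Finally, we throw away the old groups that were not kept and recompute all certificates.

To distinguish the two cases, we copy the list $T^+(X_2)$ before the top sets are merged, and merge the copy with the sorted buffer of $X_1$. Omitting the points that are not in $T^+(M)$, which the deletions of Lemma 4.2 can mark, leaves the new points of $T^+(M)$ in sorted order. One simultaneous scan of this list and the canonical slabs then suffices. This takes $O(|X_2|+b\log b)$ time.

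### 5.3. The Total Cost

**Theorem 5.2.** *The complete linkage hierarchy of $n$ distinct points in the Euclidean plane can be computed exactly and deterministically in $O(n\log n)$ time and $O(n)$ space on the real RAM.*

*Proof.* By Lemma 4.3 there are $O(n)$ queries, and each takes $O(\log n)$ time. In view of Lemmas 3.2 and 4.2, it remains to account for the buffers and cores. We do this for one of the eight frames.

A point moves to another buffer only when its piece has fewer than $b$ points and at least doubles in size. So it is inserted $O(\log b)$ times, and the buffers cost $O(n\log^3b)=O(n\log n)$ time in total.

**Lemma 5.3.** *There are at most $2n/b$ refreshes.*

*Proof.* A point that has entered a core remains in a core. If the core of $X_2$ is empty, then all the new points, of which there are at least $b$, enter a core for the first time. This happens at most $n/b$ times, and only such refreshes can increase the number of nonempty cores, each by at most one. If the core of $X_2$ is nonempty, then $|X_1|\ge|X_2|\ge b$, so the core of $X_1$ is nonempty too. Such a refresh decreases the number of nonempty cores by one. Hence there are at most $n/b$ of these as well. $\square$

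A refresh computes $O(\log^3n)$ certificates, which by Lemma 5.1 takes $O(\log^6n)=O(b)$ time. Thus its cost is $O(|X_2|+b\log b)$ plus a term proportional to the total size of the groups built. (Throwing away a group is charged to building it.) The terms $|X_2|$ sum to $O(n\log n)$, since $X_2$ is the smaller piece. By Lemma 5.3, the terms $b\log b$ sum to $O(n\log b)$. The next lemma bounds what is left.

**Lemma 5.4.** *Each point $p$ is included in $O(\log n)$ of the groups that are built.*

*Proof.* The successive cores containing $p$ form an increasing sequence of sets. Hence the canonical node whose slab contains $p$ can only move toward the root, and it takes $O(\log n)$ different values. Suppose that $p$ is included in a group $G(v)$ built when $M'$ is replaced by $M$. There are three cases.

*Case 1: $p$ is new.* Either $p$ comes from the buffer of $X_1$, which happens at most once, or $p\in X_2$, which happens at most $\log n$ times.

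*Case 2: $p\in M'$ and $v$ is not canonical for $M'$.* Then the canonical node of $p$ moves to a proper ancestor. This happens $O(\log n)$ times.

*Case 3: $p\in M'$ and $v$ is canonical for $M'$.* We show that this happens at most $K(2)$ times for each $v$. Let $w$ be the width of $\sigma(v)$. Since the group is built and not kept, it contains a new point $p'$. Both $p$ and $p'$ lie in $T^+(M)\cap\sigma(v)$. By (1) we have $w>0$ and $|pp'|<2w$. Moreover, since $v$ is canonical for $M'$, the diameter of $M'$ is at least $w$. So $M'$ is a union of clusters of $\mathcal P(w)$.

Number the occurrences of this case for $p$ and $v$ in time order, and write $M'_j$, $M_j$, and $p'_j$ for the objects in the $j$th occurrence. If $j<k$, then $p'_j\in M_j\subseteq M'_k$, whereas $p'_k\notin M'_k$. Hence $p'_j$ and $p'_k$ belong to different clusters of $\mathcal P(w)$. All these points lie within distance $2w$ of $p$, so by Lemma 2.2 there are at most $K(2)$ of them. $\square$

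The total time is therefore $O(n\log n)$. As for space, the groups and buffers present at any moment are disjoint subsets of $S$, each stored in linear space. There are at most $n/b$ nonempty cores, and each has a table of size $O(\log^3n)$. Thus $O(n)$ space suffices. $\square$

## 6. Final Remarks and Further Research

The time bound is optimal for algebraic computation trees, even if only the hierarchy is required and not the order of the mergings. The argument is the standard one for closest pairs. Given reals $x_1,\dots,x_n$, cluster the distinct points $(x_i,i/n)$. Some closest pair of points is a pair of sibling leaves, so we can then decide in linear time whether all distances are at least 2. The inputs with a positive answer have distinct $x_i$ and include all permutations of $(2,4,\dots,2n)$. They therefore form at least $n!$ connected components. By Ben-Or's theorem [3], deciding membership in a subset of $\mathbb R^n$ with $N$ components takes $\Omega(\log N-n)$ steps, which here is $\Omega(n\log n)$.

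The constants in our bounds depend on those of Lemma 2.2 and are very large. We have not tried to make the algorithm practical.

Section 5 depends on the plane in an essential way, and we make no claim for higher dimensions. Cheng et al. [7] recently obtained $O(n\operatorname{polylog}n)$ expected time for single linkage in three dimensions. It would be interesting to reach the same bound for complete linkage.
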